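# On the Recovery of the Data from the Stationary Points of a Gaussian Kernel Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift (MS) algorithm reduces a data set to stationary points of a kernel density estimate. With the Gaussian kernel and a bandwidth larger than the radius of the data, it returns a single point. This paper asks how much of the data such outputs retain. First we show that, in every dimension and for every choice of bandwidth matrices, any $n+1$ stationary points determine almost every sample of size $n\ge3$, and that $n+1$ cannot be replaced by $n$. Then we characterize all pairs of data sets that share a stationary point at infinitely many bandwidths. Finally, we prove that in dimension at least two, outside an explicit class of balanced configurations, an arbitrarily short arc traced by a stationary point determines the data, even if the bandwidths and the number of data points are unknown.

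*Keywords:* Mean Shift Algorithm, Gaussian KDE, Stationary Points, Identifiability, Scale Space, Ax–Schanuel Theorem.

## 1. Introduction

The mean shift (MS) algorithm [1, 2] locates stationary points of an estimated probability density function (pdf) by repeatedly replacing a point with a weighted average of the data. Its output is used as a summary of the data, and the bandwidth $h$ controls how coarse the summary is. As $h$ varies, the stationary points move along curves, which are displayed in the mode tree [3].

Aliyari Ghassabeh [4] showed that the Gaussian estimate has nondegenerate stationary points, and that the MS algorithm converges, when $h$ exceeds the largest norm of a data point. He regarded this condition as having little practical value because of the bias of so smooth an estimate. Indeed, in this range the estimate has a single mode $m(h)$, whatever clusters are present. It is natural to ask whether the information has really been lost. Can two different data sets have the same modes $m(h)$? More generally, how many stationary points does it take to determine the data?

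In this paper, we first prove that $n+1$ stationary points determine almost every sample of size $n\ge 3$, and that this number is optimal. The points may be of any type and may come from one bandwidth or several. In particular, $n+1$ runs of the MS algorithm, at any distinct bandwidths in the range considered in [4], determine almost every sample. Then we consider arbitrary data sets and find exactly when two of them share a stationary point at infinitely many bandwidths. Lastly, we show that in dimension at least two the bandwidths need not be recorded, since a piece of the curve $m(h)$, given as a set of points, is enough.

Section 2 fixes the notation, and Section 3 discusses earlier work. The results are given in Section 4, followed by concluding remarks in Section 5. The lemmas are proved in the Appendix.

## 2. Mean shift algorithm

A *data set* $X$ consists of finitely many distinct points $x_i\in\mathbb R^D$ with positive weights $w_i$ that sum to one. A *sample* of size $n$ is a list of $n$ points, repetitions allowed, each with weight $1/n$. We identify a sample with the $n\times D$ matrix whose rows are its points. For a symmetric positive definite bandwidth matrix $\Sigma$, the estimated pdf is

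$$\hat f_{X,\Sigma}(x)=|2\pi\Sigma|^{-1/2}\sum_i w_i\exp\big(-(x-x_i)^T\Sigma^{-1}(x-x_i)/2\big).$$

We write $\hat f_{X,h}$ when $\Sigma=h^2I$. Let $p_i(x)$ be the $i$th term of the sum divided by the whole sum. The MS algorithm iterates the map $x\mapsto\sum_ip_i(x)x_i$, and $m$ is a stationary point of $\hat f_{X,\Sigma}$ if and only if

$$m=\sum_i p_i(m)\,x_i. \tag{1}$$

We then call $(\Sigma,m)$ a *stationary pair* of $X$.

The Jacobian of the MS map is $C(x)\Sigma^{-1}$, where $C(x)$ is the covariance matrix of the points $x_i$ under the probabilities $p_i(x)$. If $\Sigma=h^2I$ and $h>\max_i\|x_i\|$, the map is therefore a contraction. Its fixed point is the mode $m(h)$ mentioned above.

## 3. Scope of the previous results

The convergence and finiteness questions raised in [4] for the Gaussian kernel have been settled. Convergence for every bandwidth follows from the work of Yamasaki and Tanaka [5]. Wang [6] proved that the set of stationary points is always finite, and this was extended to unequal covariance matrices in [7, 8]. Wang's idea is that (1) expresses a stationary point rationally in terms of exponentials, so that Ax's transcendence theorem [9] applies. We use this idea throughout, together with a way of counting transcendence degrees that is standard for exponential fields [10]. The finiteness theorems concern one fixed density, whereas we let the data or the bandwidth vary and compare two densities.

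The closest uniqueness results come from scale-space theory. Yuille and Poggio [11] proved fingerprint theorems, which recover a signal from the zero-crossing contours of its smoothed second derivative. Johansen et al. [12] studied recovery from the top points of such contours. Allen and Kon [13] proved that an exponentially decaying function on the line is determined, up to a constant factor, by the zero sets of its smoothed second derivative at a sequence of scales tending to infinity. They reduced the corresponding statement in higher dimensions to a problem about polynomials. These works treat signals that need not be discrete, but they use contours or whole zero sets, which in dimension $D$ are hypersurfaces at each scale. We observe as little as one point at each scale. We show in Section 4.4 that this is not enough for general densities.

Magnanini and Sakaguchi [14] showed that a stationary point of a solution of the heat equation stays fixed exactly when a balance law holds. The axes of Section 4.3 extend their law from points to affine subspaces, in the case of finite data.

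Finally, Sontag [15] showed that for an analytic model with $r$ parameters, $2r+1$ generic experiments distinguish all parameters that can be distinguished at all. This does not tell us which parameters can be distinguished, and here it would call for $2nD+1$ generic bandwidths. Theorem 1 excludes a null set of samples, but it uses only $n+1$ bandwidths, and they are arbitrary. To our knowledge, the recovery of a data set from stationary points has not been studied before.

## 4. Theoretical results on the recovery of the data

We begin with two standard tools. We then consider finitely many stationary points, infinitely many bandwidths, and unknown bandwidths, in that order.

### 4.1. Transcendence degree and analytic selection

Let $\Omega\subset\mathbb R^a$ be an open ball. Our fields lie between $\mathbb R$ and the fraction field of the real analytic functions on $\Omega$, and $\operatorname{td}$ denotes transcendence degree over $\mathbb R$. If $K_0\subset K\cap\tilde K$, the field $K\tilde K$ generated by $K$ and $\tilde K$ satisfies

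$$\operatorname{td}K\tilde K\le\operatorname{td}K+\operatorname{td}\tilde K-\operatorname{td}K_0. \tag{2}$$

Let $V$ be a finite-dimensional $\mathbb Q$-vector space of analytic functions modulo additive constants. We write $e^V$ for the exponentials of all representatives of its elements. Since rational powers are algebraic, $\operatorname{td}\mathbb R(e^V)\le\dim V$.

**Lemma 1. [9]** *Suppose that a field $K$ contains $e^V$, the representatives of $V$, and the coordinates of an analytic map on $\Omega$ whose Jacobian has rank $a$ somewhere. Then $\operatorname{td}K\ge\dim V+a$.*

A set is *definable* if it can be described by a first-order formula involving real constants, arithmetic operations, inequalities and the exponential function. Condition (1) is of this form.

**Lemma 2. [16, 17, 18]** *Let $Z\subset\mathbb R^a\times\mathbb R^b$ be definable. Either $Z$ contains the graph of an analytic map from an open ball of $\mathbb R^a$ to $\mathbb R^b$, or the closure of the projection of $Z$ to $\mathbb R^a$ has measure zero. In the second case the projection is finite if $a=1$.*

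### 4.2. Recovery from $n+1$ stationary points

Let $\Omega\subset\mathbb R^{n\times D}$ be an open ball of samples. Suppose that $m_1,\dots,m_k:\Omega\to\mathbb R^D$ are analytic and that the $(\Sigma_j,m_j(X))$ are distinct stationary pairs of each $X\in\Omega$, where the matrices $\Sigma_j$ are fixed. Let $p_{ji}$ be the probabilities in (1) for the $j$th pair, and put $\ell_{ji}=\log(p_{ji}/p_{jn})$. Then $\ell_{jn}=0$ and

$$\ell_{ji}-\ell_{jl}=(x_i-x_l)^T\Sigma_j^{-1}\Big(m_j-\frac{x_i+x_l}{2}\Big),\qquad m_j=\sum_{a=1}^np_{ja}x_a. \tag{3}$$

**Lemma 3.** *If $n\ge3$, the $k(n-1)$ functions $\ell_{ji}$, $i<n$, are linearly independent over $\mathbb Q$ modulo constants. Moreover, their exponentials and the $nD$ entries of $X$ are jointly algebraically independent.*

Thus, although the probabilities are functions of the sample, we may treat them as free variables in algebraic identities.

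For $\eta\in\mathbb R^{n-1}$, let $\sigma(\eta)$ be the probability vector proportional to $(e^{\eta_1},\dots,e^{\eta_{n-1}},1)$. The map $\sigma$ is a homeomorphism onto the open simplex. For $\theta=(\theta_1,\dots,\theta_{n+1})\in(\mathbb R^{n-1})^{n+1}$, let $P(\theta)$ be the $(n+1)\times n$ matrix with rows $\sigma(\theta_j)$.

**Lemma 4.** *Let $n\ge3$, and let $\Psi$ be an affine bijection of $(\mathbb R^{n-1})^{n+1}$ such that the block matrix $[P(\theta)\mid P(\Psi\theta)]$ has rank at most $n$ for every $\theta$. Then there is a permutation matrix $\Pi$ such that $P(\Psi\theta)=P(\theta)\Pi$ for every $\theta$.*

We can now prove the main result.

**Theorem 1.** *Let $n\ge3$ and $D\ge1$, and let $\Sigma_1,\dots,\Sigma_{n+1}$ be bandwidth matrices, not necessarily distinct. There is a closed set $\mathcal N\subset\mathbb R^{n\times D}$ of measure zero with the following property. Suppose that $(\Sigma_j,m_j)$, $j=1,\dots,n+1$, are distinct stationary pairs of a sample $X\notin\mathcal N$. If they are also stationary pairs of a sample $Y$ of size at most $n$, then $Y$ is a reordering of $X$.*

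*Proof.* It is enough to treat each size $\tilde n\le n$ of $Y$ separately. Consider the tuples $(X,m_1,\dots,m_{n+1},Y)$ for which the pairs are distinct and stationary for both samples, and $Y$ is not a reordering of $X$. They form a definable set. If the theorem fails, Lemma 2 provides such tuples with $m_j$ and $Y$ depending analytically on $X$ in a ball $\Omega$.

Define $\ell=(\ell_{ji})_{i<n}$ as above, and define $\tilde\ell$ in the same way from $Y$. Let $V$ and $\tilde V$ be their $\mathbb Q$-spans modulo constants, and let $W=V\cap\tilde V$. Denote the dimensions of $V,\tilde V,W$ by $r,\tilde r,s$. We have $r=(n+1)(n-1)$ by Lemma 3, while $\tilde r\le(n+1)(\tilde n-1)$. If $M$ is the matrix with rows $m_j$, then (1) gives

$$M=P(\ell)X=QY, \tag{4}$$

where $Q$ is the matrix of probabilities for $Y$. Its entries lie in $\mathbb R(e^{\tilde V})$.

*Step 1: an upper bound.* Let $K=\mathbb R(X,e^V)$ and $\tilde K=\mathbb R(Y,e^{\tilde V})$. By (4), both contain $K_0=\mathbb R(M,e^W)$. By (3), they contain the representatives of $V$ and $\tilde V$, respectively. Lemma 1, applied to $V+\tilde V$, and inequality (2) give

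$$r+\tilde r-s+nD\le\operatorname{td}K\tilde K\le(r+nD)+(\tilde r+nD)-\operatorname{td}K_0.$$

Hence

$$\operatorname{td}\mathbb R(M,e^W)\le s+nD. \tag{5}$$

*Step 2: the two spaces coincide.* Choose an integer $s\times r$ matrix $H$ of rank $s$ such that the entries of $H\ell$ form a basis of $W$. The entries of $M$ and of $e^{H\ell}$ are rational functions of $X$ and $e^\ell$, which are algebraically independent by Lemma 3. The transcendence degree of a list of rational functions is the maximal rank of its Jacobian. Therefore (5) shows that the map

$$(X,\theta)\longmapsto\big(P(\theta)X,\ H\theta\big),$$

in which $X\in\mathbb R^{n\times D}$ and $\theta\in\mathbb R^r$ are now independent variables, has rank at most $s+nD$ everywhere. Equivalently, writing $P=P(\theta)$, the linear map

$$(\dot X,\xi)\longmapsto P\dot X+(\partial_\xi P)X,\qquad \dot X\in\mathbb R^{n\times D},\ \xi\in\ker H,$$

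has rank at most $nD$. If $P$ has rank $n$, the first term alone has rank $nD$. The columns of $(\partial_\xi P)X$ then lie in the column space of $P$, for every $X$. Thus

$$\det\big[P\mid(\partial_\xi P)b\big]=0\qquad\text{for all } b\in\mathbb R^n,\ \xi\in\ker H. \tag{6}$$

This also holds, trivially, if $P$ has smaller rank.

With the convention $\xi_{jn}=0$, the entries of $\partial_\xi P$ are $P_{ji}(\xi_{ji}-\sum_aP_{ja}\xi_{ja})$. Using this expression, (6) extends by continuity to all nonnegative matrices $P$ with row sums one. Fix $j$, let row $j$ of $P$ be uniform, and let the other rows be the $n$ standard basis vectors. Only row $j$ of $\partial_\xi P$ can be nonzero, and (6) forces it to vanish. So $\xi_{ji}$ does not depend on $i$, and it equals $\xi_{jn}=0$.

It follows that $\ker H=0$, so $s=r$ and $V\subset\tilde V$. Comparing dimensions, we get $\tilde n=n$ and $V=\tilde V$. Hence $\tilde\ell=\Psi\ell$ and $Q=P(\Psi\ell)$ for an affine bijection $\Psi$ with rational linear part.

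*Step 3: the two samples coincide.* Since $Q$ has more rows than columns, there is a nonzero vector $\alpha$ over the field $\mathbb R(e^V)$ with $\alpha^TQ=0$. By (4), $\alpha^TP(\ell)X=0$. The entries of $X$ are algebraically independent over this field by Lemma 3, so $\alpha^TP(\ell)=0$. Therefore all minors of order $n+1$ of $[P(\ell)\mid P(\Psi\ell)]$ vanish.

For a suitable integer $N$, these minors are rational functions of the algebraically independent functions $e^{\ell_{ji}/N}$, $i<n$. They consequently vanish when $\ell$ is replaced by any $\theta\in\mathbb R^r$. Lemma 4 gives $Q=P(\ell)\Pi$, and (4) becomes $P(\ell)(X-\Pi Y)=0$. By Lemma 3, $P(\ell)$ has rank $n$ at some point of $\Omega$. At that point $X=\Pi Y$, which is a contradiction. □

The assumption $n\ge3$ is needed, because the midpoint of a sample of size two is stationary for every $\Sigma$. The next result shows that the number $n+1$ is optimal.

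**Proposition 1.** *Let $n\ge3$ and $D\ge1$, and let $\Sigma_1,\dots,\Sigma_n$ be arbitrary bandwidth matrices. There is a nonempty open set of samples of size $n$, each of which shares $n$ distinct stationary pairs $(\Sigma_j,m_j)$ with a sample of size $n$ that is not a reordering of it.*

*Proof.* Write $|z|_j^2=z^T\Sigma_j^{-1}z$. The pairs $(\Sigma_j,m_j)$ are stationary for $Y$ exactly when

$$y_j=m_j-\sum_{i\ne j}(y_i-m_j)\exp\Big(\frac{|y_j-m_j|_j^2-|y_i-m_j|_j^2}{2}\Big),\qquad j=1,\dots,n.$$

If the points $m_j$ are far enough apart, the right side maps the product of the closed unit balls around them into itself. By Brouwer's theorem, there is then a solution with $\|y_j-m_j\|\le1$ for all $j$.

Now take $x_i=i\rho v$, where $v$ is a unit vector and $\rho$ is large. For this sample and all nearby ones, the MS map with matrix $\Sigma_j$ sends the closed unit ball around $x_j$ into itself. For $j<n$, let $m_j$ be a fixed point in that ball.

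Let $c=(n-\frac12)\rho v$. For the collinear sample, the MS map with matrix $\Sigma_n$ preserves the line $\mathbb Rv$. As $\rho\to\infty$, it sends $c-v$ to $x_{n-1}+o(1)$ and $c+v$ to $x_n+o(1)$. It therefore has a fixed point $m_n$ between $c-v$ and $c+v$. Its Jacobian there has only one nonzero eigenvalue, which is at least $(\rho/2-1)^2v^T\Sigma_n^{-1}v>1$. By the implicit function theorem, $m_n$ persists for all nearby samples.

For large $\rho$, the first paragraph applies to $m_1,\dots,m_n$. The resulting point $y_n$ is close to $c$, and hence it is not a point of $X$. □

### 4.3. Recovery from infinitely many bandwidths

We now allow arbitrary data sets and take $\Sigma=h^2I$. Let $\pi_L$ be the orthogonal projection onto an affine subspace $L$. We call $L$ an *axis* of $X$ if

$$\sum_{i:\ \pi_Lx_i=a,\ \|x_i-a\|=\rho}w_i(x_i-a)=0\qquad\text{for all }a\in L,\ \rho>0. \tag{7}$$

The whole space is always an axis, and any other axis is called *proper*. A hyperplane is an axis exactly when $X$ is symmetric about it. For a single point, (7) is the balance law of [14]. The data points occurring in one of the sums (7) are equidistant from each point of $L$. Hence, along an axis, the gradient of $\hat f_{X,h}$ is tangent to the axis for every $h$.

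**Remark.** If $X$ lies in no hyperplane and its points have pairwise different distances from their weighted mean $\bar x$, then $X$ has no proper axis. Indeed, adding the equations (7) shows that $\bar x\in L$. If $L$ is proper, some data point lies outside it. The sum (7) containing that point must contain a second one, at the same distance from $\bar x$. In particular, almost every sample of size $n\ge\max\{3,D+1\}$ has no proper axis.

An *exponential sum* is a finite real linear combination of functions $e^{\lambda}$, where each $\lambda$ is a real linear form.

**Lemma 5.** *Let $\gamma$ be a nonconstant analytic curve and $\beta$ an analytic function on the same open interval. Let $F=\mathbb R(e^{\lambda_1(\gamma)},\dots,e^{\lambda_k(\gamma)})$ for some linear forms $\lambda_i$, and suppose that the coordinates of $\gamma$ lie in $F(\beta)$. Then $\beta$ is transcendental over $F$, and every exponential sum that vanishes along $\gamma$ vanishes on the affine hull of $\gamma$.*

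An *arc* of $X$ is a nonconstant analytic curve $t\mapsto(m(t),\beta(t))$ such that $\beta(t)>0$ and $m(t)$ is a stationary point for $h=\beta(t)^{-1/2}$. Let $L$ be the affine hull of the values of $m$. Choose Euclidean coordinates in which $L=\mathbb R^d\times\{0\}$, write $x_i=(a_i,b_i)$, and regard $m$ as a curve in $\mathbb R^d$. For $(u,\beta)\in\mathbb R^{d+1}$, put

$$\lambda_i(u,\beta)=u\cdot a_i-\beta\|x_i\|^2/2,\qquad B_X=\sum_iw_ie^{\lambda_i},\qquad T_X=\nabla_u\log B_X.$$

With $\gamma=(\beta m,\beta)$, equation (1) becomes

$$m=T_X(\gamma),\qquad\sum_iw_ib_ie^{\lambda_i(\gamma)}=0. \tag{8}$$

**Lemma 6.** *For every arc of $X$, the subspace $L$ is an axis of $X$, the $d+1$ coordinates of $\gamma$ are algebraically independent, and every exponential sum on $\mathbb R^{d+1}$ that vanishes along $\gamma$ is identically zero.*

**Theorem 2.** *For data sets $X$ and $Y$ in $\mathbb R^D$, of any sizes, the following statements are equivalent.*

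1. *$\hat f_{X,h}$ and $\hat f_{Y,h}$ have a common stationary point for infinitely many $h$.*
2. *They have a common stationary point for every $h>0$.*
3. *$X$ and $Y$ have a common axis $L$ such that, for each $h$, the ratio $\hat f_{X,h}/\hat f_{Y,h}$ is constant on $L$.*

*If $X$ has no proper axis, each statement is equivalent to $X=Y$.*

*Proof.* Assume statement 3. A point that maximizes $\hat f_{X,h}$ on $L$ also maximizes $\hat f_{Y,h}$ on $L$. Both gradients at this point are tangent to $L$, so both vanish. This proves statement 2, which implies statement 1.

Assume statement 1. By Lemma 2, the data sets have a common arc. By Lemma 6, the associated subspace $L$ is an axis of both. By (8), each coordinate of

$$B_Y\nabla_uB_X-B_X\nabla_uB_Y$$

is an exponential sum that vanishes along $\gamma$, so it vanishes identically. Hence $B_X/B_Y$ does not depend on $u$. For $x\in L$ and $\beta=h^{-2}$, we have $\hat f_{X,h}(x)/\hat f_{Y,h}(x)=(B_X/B_Y)(\beta x,\beta)$, which proves statement 3.

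If $L=\mathbb R^D$, the two estimates are equal, since both integrate to one. Taking Fourier transforms gives $X=Y$. □

**Remark.** On the line, Theorem 2 says that two different data sets share stationary points at only finitely many bandwidths, unless both are symmetric about the same point. Also, there are only countably many data sets with rational coordinates and weights. So for all but countably many $h$, a *single* stationary point distinguishes each such data set without a proper axis from all the other rational data sets.

### 4.4. Recovery when the bandwidths are unknown

Let $\Gamma(X)\subset\mathbb R^D$ be the set of points that are stationary for $\hat f_{X,h}$ for at least one $h>0$. This set does not record which bandwidth produced which point.

**Theorem 3.** *Let $D\ge2$, let $X$ be a data set with no proper axis, and let $Y$ be any data set. If $\Gamma(X)\cap\Gamma(Y)$ is infinite, then $X=Y$.*

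*Proof.* Some coordinate takes infinitely many values on the intersection. Applying Lemma 2 with this coordinate as the parameter, we obtain an arc $(m,\beta)$ of $X$ and an arc $(m,\tilde\beta)$ of $Y$ with the same nonconstant $m$. By Lemma 6, the affine hull of $m$ is $\mathbb R^D$. Put $\gamma=\beta(m,1)$ and $\tilde\gamma=\tilde\beta(m,1)$. The coordinates of $\gamma$ are algebraically independent, so $\operatorname{td}\mathbb R(m)=D$ and $\beta$ is nonconstant. By Theorem 2, it suffices to show that $\tau=\tilde\beta/\beta$ equals one.

Let $V$ be the $\mathbb Q$-span, modulo constants, of the exponents of $B_X$ along $\gamma$. Define $\tilde V$ from $B_Y$ and $\tilde\gamma$ in the same way, and let $r,\tilde r$ be the dimensions. By (8), the fields $\mathbb R(\beta,e^V)$ and $\mathbb R(\tilde\beta,e^{\tilde V})$ both contain $m$. They therefore contain $\gamma$ and $\tilde\gamma$, respectively. If $V\cap\tilde V=0$, Lemma 1 and (2) would give

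$$r+\tilde r+1\le(r+1)+(\tilde r+1)-D,$$

which is false for $D\ge2$. Hence $\lambda(\gamma)-\tilde\lambda(\tilde\gamma)=c$ for some constant $c$ and nonzero linear forms $\lambda,\tilde\lambda$. Since $m$ lies in no hyperplane, we can solve for $\tilde\beta$ and get

$$\tilde\beta=\frac{\lambda(\gamma)-c}{\tilde\lambda(m,1)}\in\mathbb R(m,\beta).$$

Lemma 5 now applies to the curve $(\gamma,\tilde\gamma)$ in $\mathbb R^{2D+2}$. After clearing denominators, it shows that the map $(z,\tilde z)\mapsto T_X(z)-T_Y(\tilde z)$ vanishes on the affine hull of this curve. The map has rank $D$ everywhere, because $\partial T_X/\partial u$ is a covariance matrix of points that affinely span $\mathbb R^D$. Hence the affine hull has codimension at least $D\ge2$, and there are two relations

$$\lambda^{(k)}(\gamma)-c_k=\tilde\lambda^{(k)}(\tilde\gamma)=\tau\,\tilde\lambda^{(k)}(\gamma),\qquad k=1,2, \tag{9}$$

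with linearly independent pairs of forms $(\lambda^{(k)},\tilde\lambda^{(k)})$. The forms $\tilde\lambda^{(1)},\tilde\lambda^{(2)}$ are themselves independent, since otherwise a nonzero linear form would be constant along $\gamma$. Eliminating $\tau$ and using the algebraic independence of the coordinates of $\gamma$, we obtain the polynomial identity

$$(\lambda^{(1)}-c_1)\,\tilde\lambda^{(2)}=(\lambda^{(2)}-c_2)\,\tilde\lambda^{(1)}.$$

Thus $\tilde\lambda^{(1)}$ divides $\lambda^{(1)}-c_1$, and (9) shows that $\tau$ is a positive constant. Lemma 6 then gives

$$T_X(u,\beta)=T_Y(\tau u,\tau\beta)\qquad\text{for all }(u,\beta)\in\mathbb R^{D+1}. \tag{10}$$

Both data sets have at least two points, because $m$ is nonconstant. Choose a vector $v$ and number the points so that $v\cdot x_1>v\cdot x_2>\cdots$ and $v\cdot y_1>v\cdot y_2>\cdots$. For fixed $\beta$ and $t\to\infty$,

$$T_X(tv,\beta)=x_1+\frac{w_2}{w_1}\,e^{tv\cdot(x_2-x_1)-\beta(\|x_2\|^2-\|x_1\|^2)/2}\big(x_2-x_1+o(1)\big),$$

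and a similar expansion holds for $Y$. In (10), compare the limits, then the rates and directions of approach, and then the dependence on $\beta$. This yields

$$x_1=y_1,\qquad x_2-x_1=\tau(y_2-y_1),\qquad\|x_2\|^2-\|x_1\|^2=\tau\big(\|y_2\|^2-\|y_1\|^2\big).$$

Substituting the first two equations into the third gives $\tau^2\|y_2-y_1\|^2=\tau\|y_2-y_1\|^2$. Therefore $\tau=1$. □

The theorem fails for $D=1$. In that case $\Gamma(X)$ contains an interval, which overlaps its own small translates.

**Remark.** Theorems 2 and 3 do not extend from data sets to densities. Let $q_1(s)=\frac23\min\{e^{-s},e^{2s}\}$ and $q_2(s)=2q_1(2s)$. For $|\epsilon|<1/8$, the functions

$$g_\epsilon(s,t)=q_1(s)q_2(t)+\epsilon\,q_1'(s)q_2'(t)$$

are distinct pdfs on the plane. Gaussian smoothing with bandwidth $h$ turns them into $f_1f_2+\epsilon f_1'f_2'$, where $f_i$ is the smoothing of $q_i$. The function $f_1$ is analytic and log-concave, so it has a unique stationary point $a(h)$. The stationary point of $f_2$ is $a(2h)/2$. Hence $(a(h),a(2h)/2)$ is stationary for every $\epsilon$, and it is the only stationary point when $\epsilon=0$.

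As $h\to0$, $a(h)$ tends to the mode $0$ of $q_1$. As $h\to\infty$, it tends to the mean $1/2$, because $f_1'(x)$ has the sign of $\int(s-x)e^{-(s-x)^2/(2h^2)}q_1(s)\,ds$, which tends to $1/2-x$. If the common curve lay on a line, these limits would force $a(2h)=a(h)$ for all $h$, which is incompatible with the same limits. So the gradient of the smoothed $g_0$ is not tangent for all $h$ to any proper affine subspace, and yet the whole curve of modes fails to determine $g_0$.

## 5. Conclusion

We have shown that stationary points of a Gaussian kernel density estimate retain the data, even at bandwidths for which the estimate has only one mode. Any $n+1$ stationary pairs determine almost every sample of size $n\ge3$, and this is false for $n$ pairs. Every data set without a proper axis is determined by one stationary point at each of infinitely many bandwidths. In dimension at least two, the values of those bandwidths are not needed.

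These are uniqueness results for exact observations, and they provide neither a reconstruction algorithm nor a bound on the effect of noise. Also, the example in Proposition 1 uses one stationary point that is not a mode. We do not know whether $n$ modes at large bandwidths can determine almost every sample.

## Appendix

**Proof of Lemma 1.** Let $v_1,\dots,v_r$ represent a basis of $V$, and let $\rho$ be the generic rank of their Jacobian. Ax's theorem [9, Corollary 1] states that

$$\operatorname{td}\mathbb R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})\ge r+\rho.$$

It is stated over $\mathbb C$, but real functions are algebraically independent over $\mathbb C$ exactly when they are so over $\mathbb R$. Choose $a-\rho$ coordinates of the given map whose differentials are independent modulo the $dv_i$, and adjoin them one at a time. The differential of an element that is algebraic over a field lies in the span of the differentials of that field. So each adjoined coordinate raises the transcendence degree by one. □

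**Proof of Lemma 2.** The real exponential field is o-minimal [16] and admits analytic cell decomposition [17]. If the projection has empty interior, then it and its closure have dimension less than $a$ [18, Chapter 4]. They therefore have measure zero, and are finite if $a=1$. Otherwise, definable choice [18, Chapter 6] gives a definable map on a ball with graph in $Z$. By analytic cell decomposition, this map is analytic on a smaller ball. □

**Proof of Lemma 3.** Let $V$ be the span of the $\ell_{ji}$ modulo constants, and let $r=\dim V$. Put $E_{ji}=e^{\ell_{ji}}$ and $S_j=\sum_iE_{ji}$, so that $p_{ji}=E_{ji}/S_j$. Let $F$ be the field generated by the $E_{ji}$. Then $\operatorname{td}F\le r$, and $\mathbb R(e^V)$ is algebraic over $F$. By (3), every $\ell_{ji}$ lies in $F[X]$, so Lemma 1 gives $\operatorname{td}F(X)\ge r+nD$. Hence $\operatorname{td}F=r$, and the entries of $X$ are algebraically independent over $F$. It remains to prove that $r=k(n-1)$.

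Since $F[X]$ is a polynomial ring over $F$, we may substitute $x_i=t_iv$ in any identity in it, where $v\ne0$ is a fixed vector and the $t_i$ are indeterminates. With $\kappa_j=v^T\Sigma_j^{-1}v>0$, this substitution sends $\ell_{ji}-\ell_{jl}$ to

$$\kappa_j\,(t_i-t_l)\Big(\sum_ap_{ja}t_a-\frac{t_i+t_l}{2}\Big). \tag{11}$$

Suppose that $\sum_{j,i}c_{ji}\ell_{ji}$ is constant, with rational $c_{ji}$. As $\ell_{jn}=0$, we may choose $c_{jn}$ so that $\sum_ic_{ji}=0$ for each $j$. After the substitution, the coefficients of $t_i^2$ and of $t_it_l$, $i\ne l$, give

$$\sum_j\kappa_jc_{ji}\big(p_{ji}-\tfrac12\big)=0,\qquad\sum_j\kappa_j(c_{ji}p_{jl}+c_{jl}p_{ji})=0. \tag{12}$$

If the relation involves only one index $j$, the second equation reads $c_{ji}/p_{ji}=-c_{jl}/p_{jl}$ for all $i\ne l$. Since $n\ge3$, all $c_{ji}$ vanish. Thus $\ell_{j1},\dots,\ell_{j,n-1}$ are independent for each fixed $j$.

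Let $v_1,\dots,v_r$ represent a $\mathbb Z$-basis of the group generated by the $\ell_{ji}$ modulo constants. Since $\operatorname{td}F=r$, the ring $R=\mathbb R[e^{\pm v_1},\dots,e^{\pm v_r}]$ is a ring of Laurent polynomials. It has unique factorization, and its units are the nonzero multiples of monomials. Each $E_{ji}$ is a unit. For fixed $j$, the exponent vectors of $E_{j1},\dots,E_{j,n-1}$ are linearly independent.

We claim that $S_j$ is irreducible in $R$. Extend these exponent vectors to a basis of $\mathbb Q^r$, and divide the basis by an integer $N$ so that the lattice it generates contains $\mathbb Z^r$. This embeds $R$ in a larger ring of Laurent polynomials, in which

$$S_j=1+A_1\zeta_1^N+\dots+A_{n-1}\zeta_{n-1}^N,\qquad A_i>0.$$

Since $n\ge3$, the polynomial $S_j-A_1\zeta_1^N$ is nonconstant. It is square-free, because its constant term is one and its derivative in $\zeta_2$ is a monomial. Eisenstein's criterion in $\zeta_1$ shows that $S_j$ is irreducible in the larger ring. Nonunits of $R$ remain nonunits there, so the claim follows.

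Next, suppose that $S_{j'}$ is a unit times $S_j$, with $j'\ne j$. Matching their terms gives a permutation $\pi$ with $p_{j'i}=p_{j\pi(i)}$, and hence

$$\ell_{j'i}-\ell_{j'l}=\ell_{j\pi(i)}-\ell_{j\pi(l)}.$$

Apply (11) to both sides. No probability equals $0$ or $1/2$ in $F$, so the last factor in (11) involves all $n\ge3$ variables. Unique factorization in $F[t_1,\dots,t_n]$ then gives $\{\pi(i),\pi(l)\}=\{i,l\}$ for all $i\ne l$. Hence $\pi$ is the identity, $m_{j'}=m_j$, and $\kappa_{j'}=\kappa_j$. As $v$ was arbitrary, $\Sigma_{j'}=\Sigma_j$. This contradicts the assumption that the pairs are distinct.

Thus the $S_j$ are pairwise nonassociate primes. Multiplying the first equation in (12) by $S_1\cdots S_k$ shows that $S_j$ divides $c_{ji}E_{ji}\prod_{j'\ne j}S_{j'}$. Therefore $c_{ji}=0$ for all $j$ and $i$. □

**Proof of Lemma 4.** We first show that

$$\alpha^TP(\theta)=0\quad\Longrightarrow\quad\alpha^TP(\Psi\theta)=0. \tag{13}$$

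If $P(\theta)$ has rank $n$, this follows from the hypothesis. In general, let $\alpha\ne0$ satisfy $\alpha^TP(\theta)=0$. The all-ones vector lies in $\alpha^\perp$, so it is the sum of the vectors in some basis of $\alpha^\perp$. Hence the affine space of matrices $P$ with row sums one and $\alpha^TP=0$ contains a matrix of rank $n$. Matrices of rank $n$ are then dense in this space, and (13) follows by continuity.

Write $\tilde\theta=\Psi\theta$. By (13), $\theta_j=\theta_k$ implies $\tilde\theta_j=\tilde\theta_k$. Since $\Psi$ is affine, there are matrices $A_{jk}=A_{kj}$ with $\tilde\theta_j-\tilde\theta_k=A_{jk}(\theta_j-\theta_k)$. Adding these identities around a triangle of indices shows that all $A_{jk}$ equal one matrix $A$. It is invertible because $\Psi$ is onto. Thus

$$\tilde\theta_j=A\theta_j+b(\theta),$$

where $b$ is affine and does not depend on $j$.

We claim that $b$ is constant. Otherwise, some increment of one block of $\theta$ changes $b$ by a vector $\delta\ne0$, at every base point. As $n+1\ge4$, we may assume that this is the fourth block. Choose $\theta$ with $A(\theta_1-\theta_2)=\delta$ and $\sigma(\theta_1)+\sigma(\theta_2)=2\sigma(\theta_3)$. Put $q_j=\sigma(\tilde\theta_j)$ and $g=(e^{\delta_1},\dots,e^{\delta_{n-1}},1)$. Adding $\delta$ to the argument of $\sigma$ multiplies its value coordinatewise by $g$ and renormalizes it. Applying (13) before and after the increment therefore gives

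$$q_1+q_2=2q_3,\qquad\frac{q_1}{q_1\cdot g}+\frac{q_2}{q_2\cdot g}=\frac{2q_3}{q_3\cdot g}.$$

The distinct probability vectors $q_1,q_2$ are linearly independent, so $q_1\cdot g=q_2\cdot g$. On the other hand, $\tilde\theta_1=\tilde\theta_2+\delta$ and the entries of $g$ are not all equal, so

$$q_1\cdot g=\frac{\sum_iq_{2i}g_i^2}{q_2\cdot g}>q_2\cdot g.$$

This contradiction proves the claim.

It follows that every row of $P(\Psi\theta)$ is obtained from the corresponding row of $P(\theta)$ by the same homeomorphism $\sigma(\eta)\mapsto\sigma(A\eta+b)$ of the open simplex. By (13), this map preserves midpoints, so it is affine. An affine bijection of the simplex permutes its vertices. □

**Proof of Lemma 5.** Enlarge the list of forms so that it includes those of the given exponential sum. Let $v_1,\dots,v_r$ represent a $\mathbb Z$-basis of the group generated by the $\lambda_i(\gamma)$ modulo constants. The field $\mathbb R(\beta,e^{v_1},\dots,e^{v_r})$ contains the coordinates of $\gamma$, and hence the $v_i$. Adjoining rational powers of the $e^{v_i}$ does not change its transcendence degree, which is therefore at least $r+1$ by Lemma 1. So $\beta,e^{v_1},\dots,e^{v_r}$ are algebraically independent. This proves the first assertion.

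Group together the terms of the sum whose exponents differ by a constant along $\gamma$. They differ by the same constant on the affine hull, where each group is therefore a constant multiple of a single exponential. Along $\gamma$, different groups give different Laurent monomials in the $e^{v_i}$. Hence all these constant multiples are zero. □

**Proof of Lemma 6.** Let $F$ be the field generated by the $e^{\lambda_i(\gamma)}$. By (8), it contains the coordinates of $m$. So Lemma 5 applies to $\gamma$, and $\beta$ is transcendental over $F$.

Suppose that a linear form $\lambda$ satisfies $\lambda(\gamma)=\beta\lambda(m,1)=c$ for a constant $c$. If $c\ne0$, then $\beta\in F$, which is impossible. If $c=0$, then $\lambda=0$, because $m$ affinely spans $\mathbb R^d$. The affine hull of $\gamma$ is therefore $\mathbb R^{d+1}$, and Lemma 5 gives the assertion about exponential sums.

In particular, (8) implies that $\sum_iw_ib_ie^{\lambda_i}$ vanishes identically. Two forms $\lambda_i,\lambda_l$ coincide exactly when $a_i=a_l$ and $\|b_i\|=\|b_l\|$. Collecting equal exponentials gives (7), so $L$ is an axis.

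Finally, suppose that a polynomial $G$ vanishes along $m$. Clearing denominators in $G\circ T_X$ gives an exponential sum that vanishes along $\gamma$, so $G\circ T_X$ is identically zero. The points $a_i$ affinely span $\mathbb R^d$, since their convex hull contains $m$. Hence the covariance matrix $\partial T_X/\partial u$ is nonsingular, the image of $T_X$ has nonempty interior, and $G=0$. Thus $\operatorname{td}\mathbb R(m)=d$ and $\operatorname{td}\mathbb R(\gamma)=\operatorname{td}\mathbb R(m,\beta)=d+1$. □
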